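\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\tO}{\widetilde O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Pool-Newton: A compressed Newton-type distributed algorithm and a cube-root law for heterogeneous quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed Newton-type methods aim to converge faster than gradient methods while sending no more per round. This article asks how much faster is possible for strongly convex quadratics whose local Hessians are arbitrarily heterogeneous. Let $n$ agents in dimension $p$ each broadcast $b\ge1$ bits per coordinate per round. Let $\kappa$ be the condition number, $\ell=\ln(1/\varepsilon)$, and
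\[
\cT=\min\Big\{\sqrt\kappa\,\ell,\ \Big(\frac{\kappa p\,\ell^2}{nb}\Big)^{1/3},\ \frac pb\Big\}.
\]
Our algorithm, Pool-Newton, reaches accuracy $\varepsilon$ in $\tO(\ell+\cT)$ rounds if some agent is adjacent to all others. On any network of known topology with spectral gap $1-\sigma$, it needs $\tO\big((\ell+\cT+p/(bn^{0.84}))/(1-\sigma)\big)$ rounds. Conversely, if $n\ge C\ln^3p$ and $\varepsilon\le p^{-4}$, then every $T$-round protocol on every network satisfies $T+\ell=\Omega(\cT/\ln^{15}p)$. This lower bound restricts neither local computation nor the content of messages.
\end{abstract}

\section{Introduction}\label{sec:intro}
On a bandwidth-limited network, an agent can afford to send about one vector per round, and often only a few bits of each coordinate. Compressing innovations lets gradient-tracking methods converge linearly under this constraint \cite{cgt}. Das and Dey \cite{source} combined such compression with the local Newton steps of Network-GIANT \cite{giant}. Their aim was to beat first-order methods at the same $O(np)$ communication per iteration, under assumptions that allow heterogeneous data. Their experiments show a gain. However, the rate they certify is $1-\eta/(2\kappa)$ with step-size $\eta\le1/\kappa$, which is slower than that of Nesterov's method. This leaves open whether curvature gives a worst-case gain at this bandwidth, and how large the gain can be.

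Known guarantees for Newton-type methods mostly take one of two routes. The first assumes that local Hessians approximate the global one \cite{dane,spag,dsd}. The second transmits the Hessians, at once or through compressed corrections \cite{alimisis,fednl,liu,bergou}, and a dense Hessian fills about $p$ vector-sized messages. On the negative side, the $\Omega(\sqrt\kappa\,\ell)$ round bounds of \cite{as,scaman} apply to span-restricted algorithms in sufficiently high dimension. Arjevani and Shamir \cite{as} removed the span restriction for one round, and asked for such bounds for many rounds. The unrestricted bounds of \cite{tl,ka,ghadiri} count total bits and do not grow polynomially with $\kappa$. The bound of \cite{dem} concerns matrix--vector queries.

The results of this article are the following.
\begin{itemize}
\item[$\circ$] For heterogeneous quadratics, and more generally when the global Hessian varies by at most a constant factor, Pool-Newton needs $\tO(\ell+\cT)$ rounds on a network with a hub (Theorem \ref{thm:upper}). This improves on both acceleration and Hessian transmission, by a factor of up to $n^{1/3}$ apart from logarithms.
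\item[$\circ$] A hub is not needed if the topology is known. The agents can store and invert the preconditioner jointly, at the price of an additive term $p/(bn^{0.84})$ and a factor $1/(1-\sigma)$.
\item[$\circ$] For $n\ge C\ln^3p$ and $\varepsilon\le p^{-4}$, no protocol beats $\cT$ by more than a polylogarithmic factor and an additive $\ell$ (Theorem \ref{thm:lower}). This is the main technical result. It rests on Lemma \ref{lem:key}, which shows that even $p^2/\mathrm{polylog}\,p$ arbitrary bits save no more than a polylogarithmic factor in rounds.
\end{itemize}

The ingredients of the algorithm are known. Preconditioning with pooled samples appears in \cite{spag,zhuye}, and sketching square roots of local Hessians appears in \cite{fedns}. For a single machine and a Hessian of bounded nuclear norm, balancing preconditioning against acceleration gives a cube root \cite{agmas}. Our routing adapts \cite{valiant}, and the distributed matrix products follow \cite{bsp,clique}. The lower bound borrows the idea of restoring pseudorandomness from lifting theorems \cite{gpw}, and the idea of hiding a group element in a product from \cite{gv}. To our knowledge, the rate $\cT$, its realization without a hub, and its optimality among all protocols are new.

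\subsection*{Organization}
\S\ref{sec:ps} fixes the model. \S\ref{sec:algo} describes the algorithm and states the upper and lower bounds, and \S\ref{sec:comp} compares the three regimes. All proofs are in the appendix.

\section{Problem formulation and notations}\label{sec:ps}
\subsubsection*{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\KL$ for relative entropy in nats. The letters $c,C$ denote positive absolute constants that may change from line to line. We fix a constant $\omega$ larger than the exponent of matrix multiplication over $\mathbb Q$. One may take $\omega=2.372$ \cite{omega}, so that $2/\omega>0.84$. With $\beta$ as in Assumption \ref{as:stable}, put $\Gamma=2np\kappa\beta$ and $\Lambda=\ln\Gamma$. The symbols $\tO$ and $\widetilde\Theta$ hide powers of $\Lambda$, and hide no dependence on $\varepsilon$. A \emph{word} is an integer of $O(\Lambda)$ bits.

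\subsection{Problem description}
There are $n\ge2$ agents on a connected undirected graph. Agent $i$ alone knows $f_i:\R^p\to\R$. All agents must approximate the minimizer $x^*$ of
\begin{equation}
f(x)=\frac1n\sum_{i=1}^nf_i(x).
\end{equation}
A \emph{hub} is an agent adjacent to all others. Stars and complete graphs have one.

\subsection{Standing assumptions}
\begin{assumption}[Network]\label{as:net}
$W$ is a doubly stochastic matrix whose off-diagonal entries vanish outside the edges, and $\sigma=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$. The graph and $W$ are known to all agents.
\end{assumption}
\begin{assumption}[Local objectives]\label{as:f}
Each $f_i$ is twice differentiable with $\mu I\preceq\nabla^2f_i\preceq LI$, and $\kappa=L/\mu$. The scale is fixed by $\|x^*\|\le1$ and $\|\nabla f_i(0)\|\le L$.
\end{assumption}
\begin{assumption}[Stable global Hessian]\label{as:stable}
With $H_i=\nabla^2f_i(0)$ and $H=\frac1n\sum_iH_i$, we have $\beta^{-1}H\preceq\nabla^2f(x)\preceq\beta H$ for all $x$.
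\end{assumption}
Quadratics have $\beta=1$. No similarity between the matrices $H_i$ is assumed. The parameters $\mu,L,\beta$ are known to all agents.

\subsection{Compressed protocols}
\begin{definition}\label{def:protocol}
Let $b\ge1$ be an integer. In each round of a \emph{$b$-protocol}, every agent broadcasts one string of $bp$ bits to its neighbors. The string is any measurable function of the agent's objective, the strings it received earlier, and private and shared random bits. After $T$ rounds, agent $i$ outputs $\hat x_i$. The protocol has \emph{accuracy} $\varepsilon\in(0,\frac12]$ on a class of instances if, on each instance, $\max_i\|\hat x_i-x^*\|\le\varepsilon$ with probability at least $2/3$.
\end{definition}
Constant $b$ corresponds to the low-bit quantizers used in \cite{source}. With $b\approx p\Lambda$, a whole Hessian fits in one message. Throughout, $\ell=\ln(1/\varepsilon)$ and $\cT$ is as in the abstract.

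\section{Pool-Newton and its analysis}\label{sec:algo}
\subsection{Key steps of Pool-Newton}
\subsubsection*{Pooling the curvature}
The agents first build a symmetric matrix $Q\approx(H+\lambda I)^{-1}$. They use one of three modes, according to which term attains the minimum in $\cT$.
\begin{enumerate}
\item[(I)] Set $\lambda=L$ and $Q=I/L$. Nothing is sent.
\item[(II)] Set $s=\lceil b\cT\rceil\le p$ and $\lambda=\max\{\mu,C_1Lp/(ns)\}$, where $C_1$ is a large absolute constant. Agent $i$ draws independent uniform $\xi_{i1},\dots,\xi_{is}\in\{\pm1\}^p$ and contributes the vectors $z_{ij}=H_i^{1/2}\xi_{ij}$. Then $Q$ approximates the inverse of $\lambda I+\frac1{ns}\sum_{i,j}z_{ij}z_{ij}^\top$.
\item[(III)] Set $\lambda=\mu$. The rounded matrices $H_i$ are averaged, and $Q$ approximates $(H+\mu I)^{-1}$.
\end{enumerate}
In mode (II), $s$ can be far smaller than $p$, so only the average of the local Hessians is approximated. A hub, if there is one, stores $Q$. Otherwise the entries of $Q$ are spread over the agents.

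\subsubsection*{Compressed tracking of the Newton-type direction}
The agents then run Nesterov's method in the metric defined by $Q$. They track the preconditioned gradient by sending integer innovations. Sums of integers are exact, so all agents hold the same iterates.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1: Pool-Newton} (objectives scaled so that $\mu=1$)

\textbf{Initialize:} Build $Q$. Set $\bar Q=Q/(3\beta)$, $\alpha=(18\beta^2\lambda)^{-1/2}$, $\vartheta=1-\alpha/4$, and $\pi_t=\alpha\vartheta^t/(4\sqrt p)$. Set $x(0)=v(0)=0$, $w(-1)=0$, and $g_i=0$ for all $i$.

\textbf{For} $t=0,1,\dots,t_{\max}-1$, where $t_{\max}=\lceil\frac4\alpha\ln(\sqrt{2\kappa}/\varepsilon)\rceil$:
\begin{enumerate}
\item $y(t)=(x(t)+\alpha v(t))/(1+\alpha)$.
\item Agent $i$ rounds $(\nabla f_i(y(t))-g_i)/\pi_t$ to a nearest $c_i\in\mathbb Z^p$ and sets $g_i\gets g_i+\pi_tc_i$.
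\item The network delivers $Q\sum_ic_i$ to all agents, who set $w(t)=w(t-1)+\frac{\pi_t}n\bar Q\sum_ic_i$.
\item $x(t+1)=y(t)-w(t)$ and $v(t+1)=(1-\alpha)v(t)+\alpha y(t)-w(t)/\alpha$.
\end{enumerate}
\textbf{Output:} $x(t_{\max})$.
\end{minipage}}

\subsection{Convergence analysis}
\begin{lemma}\label{lem:prec}
Let Assumptions \ref{as:net}--\ref{as:stable} hold. In each mode the agents can build a symmetric $Q$, equal to a known scalar times a matrix of words, such that with probability at least $0.9$
\begin{equation}\label{eq:Q}
\tfrac13(H+\lambda I)^{-1}\preceq Q\preceq3(H+\lambda I)^{-1}.
\end{equation}
Mode (I) takes no rounds. Modes (II) and (III) take $\tO(1+\cT)$ rounds with a hub, and $\tO\big((1+\cT+p/(bn^{2/\omega}))/(1-\sigma)\big)$ rounds in general.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions \ref{as:net}--\ref{as:stable}, Pool-Newton is a $b$-protocol of accuracy $\varepsilon$. It uses $\tO(\beta(\ell+\cT))$ rounds if the network has a hub. On any network it uses
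\[
\tO\Big(\frac\beta{1-\sigma}\Big(\ell+\min\Big\{\sqrt\kappa\,\ell,\ \cT+\frac p{bn^{2/\omega}}\Big\}\Big)\Big)\quad\text{rounds.}
\]
\end{theorem}

\subsection{Optimality}
The lower bound is built on the following communication problem. For large $p$, put
\begin{equation}\label{eq:par}
J=\lceil100\log_2p\rceil,\qquad k=4J^3,\qquad m=\lfloor p/(4k)\rfloor .
\end{equation}
Let $U_1,\dots,U_{2k}$ be independent Haar-distributed $m\times m$ unitary matrices. Define a unitary map $M$ of $\CC^m\oplus\CC^m$ by
\[
M(u,v)=(U_{2k}\cdots U_{k+1}v,\ U_k\cdots U_1u),
\]
and let $e=(e_1,0)$. There are $2k$ players. In each round, player $j$ writes a string of prescribed length on a common board. The string is a measurable function of $U_j$ and of the earlier rounds.

\begin{lemma}\label{lem:key}
There are absolute constants $c_0,C,p_0>0$ with the following property. Let $p\ge p_0$ and $1/m\le1-q\le c_0/J^6$. Suppose the players use $T\le m^2$ rounds and write at most $c_0m^2/J^6$ bits in total. Then any $\hat x$ computed from the board satisfies, with probability at least $4/5$,
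\[
\|\hat x-(I-qM)^{-1}e\|\ \ge\ \frac1{6m}\exp\big(-CJ^6(1-q)(T+1)\big).
\]
\end{lemma}

\subsubsection*{Sketch of the proof of Lemma \ref{lem:key}}
The board may contain an inverse-polylogarithmic fraction of all the information in the matrices, while $T$ may be polynomial in $p$. An argument that loses this fraction in every round therefore fails. Instead, whenever the board says too much about some $U_j$ on a few vectors, we disclose its values on those vectors. An entropy count shows that the disclosed subspace stays small. Off this subspace each factor is weakly random, and a product of $k$ factors then matches the low-order Haar moments almost exactly. This makes the resolvent of the disclosed part of $M$ an approximate martingale. An energy identity then shows that the logarithm of the residual norm drifts down by only $O(J^6(1-q))$ per round. The full proof is in Appendix \ref{app:key}.

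\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $p\ge2$, $n\ge C\ln^3p$ and $\varepsilon\le p^{-4}$. On any network, every $T$-round $b$-protocol of accuracy $\varepsilon$ for the quadratic instances of Assumption \ref{as:f} satisfies
\[
T+\ell\ \ge\ c\,\cT/\ln^{15}p .
\]
If also $\varepsilon\le n^{-4}$, then $T\ge\ell/(2b)$.
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $\beta=O(1)$, $p\ge2$, $n\ge C\ln^3p$ and $\varepsilon\le p^{-4}$. Let $T^*$ be the least number of rounds of a $b$-protocol of accuracy $\varepsilon$ under Assumptions \ref{as:net}--\ref{as:stable}. Then $T^*+\ell=\widetilde\Theta(\cT+\ell)$ on
\begin{enumerate}
\item[(a)] every network with a hub;
\item[(b)] every network with $1/(1-\sigma)=\tO(1)$, unless $n^{-2}<\kappa\ell^2b^2/p^2<n^{1-6/\omega}$.
\end{enumerate}
If moreover $b=\tO(1)$ and $\varepsilon\le n^{-4}$, then $T^*=\widetilde\Theta(\cT+\ell)$ in both cases.
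\end{corollary}
\begin{proof}
Combine the two theorems. For (b), below the excluded interval we have $\cT=\sqrt\kappa\,\ell$. Above it, since $\omega\ge2$, each of the three terms of $\cT$ is at least $p/(bn^{2/\omega})$.
\end{proof}

\begin{remark}[On the cube root]
In $T$ rounds, a group of $g\approx p/(bT)$ agents can barely describe one dense Hessian. The group has weight $g/n$ in $f$, so it can hide a problem of condition number $\kappa g/n$. Solving $T=\ell\sqrt{\kappa g/n}$ gives the middle term of $\cT$.
\end{remark}

\section{Comparison of the regimes}\label{sec:comp}
The table shows which strategy is optimal in the setting of Corollary \ref{cor:tight}(a), up to logarithmic factors and an additive $\ell$. These are worst-case statements, and we report no experiments.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Range & Rounds & Strategy\\
\hline
$\kappa\ell^2\le(p/(nb))^2$ & $\sqrt\kappa\,\ell$ & accelerate without curvature\\
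$(p/(nb))^2\le\kappa\ell^2\le n(p/b)^2$ & $(\kappa p\ell^2/(nb))^{1/3}$ & pool curvature samples\\
$\kappa\ell^2\ge n(p/b)^2$ & $p/b$ & transmit the Hessians\\
\hline
\end{tabular}
\end{center}
In the first row, no use of local Hessians and no compressor gives a polynomial worst-case gain over Nesterov's method. In the second row, the logarithm of the attainable accuracy grows like $T^{3/2}\sqrt{nb/(\kappa p)}$, which is superlinear in the number of rounds. For example, take quadratics with $n=p$, $\kappa=p^2$, $b=1$ and $\varepsilon=p^{-4}$. Acceleration and Hessian transmission both take about $p$ rounds. The optimum is $\widetilde\Theta(p^{2/3})$, both with a hub and on a bounded-degree expander.

\section{Conclusion}
For heterogeneous quadratics at first-order bandwidth, curvature can give a polynomial gain, and the size of the gain is governed by the number of agents. Under the hypotheses of Corollary \ref{cor:tight}, this gain is determined up to logarithmic factors and an additive $\ell$. We have not settled the interval excluded in part (b), the optimal dependence on $1-\sigma$, or the case of objectives without a stable global Hessian.

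\appendices
\section{Proofs}
We first collect the technical tools. We then prove the upper bound, and finally the lower bound.

\subsection{Technical results}
We use two published facts.

\emph{(F1) Sparse embeddings \cite{cohen}.} For all $N$ and $p$, there is a random matrix $\Phi$ with $N$ columns, $O(p\ln2p)$ rows, and $O(\ln2p)$ nonzero entries per column, all of equal modulus, with the following property. For each subspace of $\R^N$ of dimension at most $p$, with probability at least $0.99$ we have $\frac34\|v\|^2\le\|\Phi v\|^2\le\frac54\|v\|^2$ throughout the subspace.

\emph{(F2) Concentration on the unitary group.} There is an absolute constant $C_0$ such that, if $Z$ is Haar in $\mathrm U(N)$ and $F$ is real and $1$-Lipschitz for $\|\cdot\|_F$, then $\ln\E e^{t(F(Z)-\E F(Z))}\le C_0t^2/N$ for all real $t$. This follows by Herbst's argument from the logarithmic Sobolev inequality in \cite{meckes}.

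\begin{lemma}[Routing]\label{lem:route}
Consider a publicly known communication pattern in which each agent is the source of at most $h$ words and the destination of at most $h$ words. A $b$-protocol can deliver all words in $\tO\big((1+h/(bp))/(1-\sigma)\big)$ rounds.
\end{lemma}
\begin{proof}
Let $\tau=\lceil\ln(2n)/(1-\sigma)\rceil$. For $t\ge\tau$, every entry of $W^t$ lies in $[\frac1{2n},\frac3{2n}]$. Independently for each word from $i$ to $j$, choose a $W$-random walk of length $2\tau$ from $i$, conditioned to end at $j$. The word is at agent $a$ at time $t$ with probability $(W^t)_{ia}(W^{2\tau-t})_{aj}/(W^{2\tau})_{ij}$. This is at most $3(W^t)_{ia}$ for $t\le\tau$, and at most $3(W^{2\tau-t})_{aj}$ for $t\ge\tau$.

Since $W$ is doubly stochastic, the number $N_{a,t}$ of words at $a$ at time $t$ is a sum of independent indicators with mean at most $3h$. Hence $\E e^{N_{a,t}}\le e^{6h}$ and $\E\max_aN_{a,t}\le6h+\ln n$. Fix routes, known to all, for which $\sum_{t<2\tau}\max_aN_{a,t}\le2\tau(6h+\ln n)$. At step $t$, each agent broadcasts the words that it holds. This takes $O(1+\Lambda\max_aN_{a,t}/(bp))$ rounds, and summing over $t$ proves the claim.
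\end{proof}

A matrix is \emph{spread} if its entries are divided evenly among the agents in a publicly known way.

\begin{lemma}[Arithmetic in the network]\label{lem:arith}
The following operations on words can be done exactly in $\tO(X/(1-\sigma))$ rounds.
\begin{enumerate}
\item[(a)] Sum one vector in $\mathbb Z^p$ per agent and deliver the sum to all agents: $X=1$.
\item[(b)] Sum one $p\times p$ matrix per agent into a spread matrix: $X=1+p/b$.
\item[(c)] Given $s\le p$ vectors per agent, forming the columns of a $p\times ns$ matrix $A$, compute the spread matrix $A\Phi^\top$, with $\Phi$ from (F1) rescaled to entries $0,\pm1$: $X=1+s/b+p/(bn)$.
\item[(d)] Multiply two spread $p\times p$ matrices: $X=1+p/(bn^{2/\omega})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a layered circuit with bounded fan-in and fan-out and at most $w$ gates per layer. Divide the gates of each layer evenly among the agents. Evaluating one layer is then a pattern of Lemma \ref{lem:route} with $h=O(1+w/n)$. Binary trees for copying and adding give circuits of depth $O(\Lambda)$ for (a), (b) and (c). Their widths are $O(np)$, $O(np^2)$ and $\tO(nsp+p^2)$.

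For (d), fix a rational bilinear algorithm that multiplies $a\times a$ matrices with $r$ products, where $a^2\le r\le a^\omega$, and clear its denominators. Apply it recursively to depth $j$, the largest integer with $r^j\le n$ and $a^j\le p$. We pad $p$ to a multiple of $a^j$. The recursion leaves $r^j\le n$ products of blocks, and each block has $O(p^2/a^{2j})=O(1+p^2/n^{2/\omega})$ entries. Each block product is computed by a different agent. The linear combinations before and after these products form circuits of depth $O(j)$ and width $O(r^jp^2/a^{2j})$. Thus $h=O(1+p^2/n^{2/\omega})$ at every layer. All intermediate integers have $O(\Lambda+j)=O(\Lambda)$ bits.
\end{proof}

\subsection{Proof of Lemma \ref{lem:prec}}
Scale so that $\mu=1$. In mode (I), $LI\preceq H+\lambda I\preceq2LI$ gives \eqref{eq:Q}. Below, \emph{rounding} is entrywise, to a dyadic grid of pitch at most $\Gamma^{-C}$ with $C$ sufficiently large. All quantities that we round are at most $\Gamma^{O(1)}$, so they become words.

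\emph{Sampling.} In mode (II), let $\hat H=\frac1{ns}\sum z_{ij}z_{ij}^\top$. Fix $v$ with $v^\top(H+\lambda I)v=1$, and put $a_{ij}=v^\top H_iv/(ns)$. Then $\sum a_{ij}\le1$. Since $\|v\|^2\le1/\lambda$, we also have $a_{ij}\le L/(\lambda ns)\le1/(C_1p)$.

The variables $\ip v{z_{ij}}^2/(ns)-a_{ij}$ are independent and centered, with sub-exponential norms $O(a_{ij})$. Bernstein's inequality \cite[\S2.8]{vershynin} gives
\[
\PP\big(|v^\top(\hat H-H)v|>\tfrac18\big)\le2e^{-cC_1p}.
\]
The unit sphere of the $(H+\lambda I)$-norm has a $\frac14$-net of at most $9^p$ points. The maximum modulus of a quadratic form on the sphere is at most twice its maximum on the net. For large $C_1$, with probability at least $0.99$ we therefore have $\frac34(H+\lambda I)\preceq\hat H+\lambda I\preceq\frac54(H+\lambda I)$.

\emph{With a hub.} The agents broadcast their rounded $z_{ij}$ in mode (II), or their rounded $H_i$ in mode (III). This takes $\tO(1+s/b)$ or $\tO(1+p/b)$ rounds respectively, which is $\tO(1+\cT)$ in either case. The hub inverts and rounds locally.

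\emph{Without a hub.} In mode (II), let $A$ have the rounded $z_{ij}$ as columns, and draw $\Phi$ from the shared randomness. Let $B$ be the rounding of $\lambda I+\frac1{ns}(A\Phi^\top)(A\Phi^\top)^\top$. It is computed by Lemma \ref{lem:arith}(c) and $O(\Lambda)$ uses of part (d). We apply (F1) to the range of $A^\top$. Since $(3/4)^2>1/2$ and $(5/4)^2<2$, with probability at least $0.98$
\begin{equation}\label{eq:B}
\tfrac12(H+\lambda I)\preceq B\preceq2(H+\lambda I).
\end{equation}
In mode (III), Lemma \ref{lem:arith}(b) gives a spread matrix $B$ satisfying \eqref{eq:B}.

Thus $I\preceq B\preceq DI$ for a known power of two $D=\Gamma^{O(1)}$. We invert $B$ by the Newton--Schulz iteration. Put $Q_0=I/D$, and let $Q_{j+1}$ be the rounding of the symmetric matrix $2Q_j-Q_jBQ_j$. Before rounding, this step squares $I-B^{1/2}Q_jB^{1/2}$. Hence $\delta_j=1-\|I-B^{1/2}Q_jB^{1/2}\|$ satisfies
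\[
\delta_0\ge1/D,\qquad\delta_{j+1}\ge2\delta_j-\delta_j^2-1/(20D).
\]
So $\delta_j$ grows by a factor of at least $1.2$ per step until it exceeds $3/4$, and then it stays above $3/4$. After $O(\Lambda)$ steps, $\frac34B^{-1}\preceq Q_j\preceq\frac54B^{-1}$, which with \eqref{eq:B} gives \eqref{eq:Q}. Lemma \ref{lem:arith} gives the round count. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}
Scale so that $\mu=1$, and suppose that the construction in Lemma \ref{lem:prec} succeeds. (If it fails, oversized integers are truncated, so the round count is unchanged.) Define $\|v\|_*^2=v^\top\bar Q^{-1}v$. By \eqref{eq:Q} and $H+\lambda I\preceq2\lambda H$,
\[
I\preceq\beta(H+\lambda I)\preceq\bar Q^{-1}\preceq18\beta\lambda H,\qquad\text{so}\qquad\alpha^2\bar Q^{-1}\preceq\nabla^2f\preceq\bar Q^{-1}.
\]
Thus $f$ is $1$-smooth and $\alpha^2$-strongly convex for $\|\cdot\|_*$. Put
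\[
V(t)=f(x(t))-f(x^*)+\tfrac{\alpha^2}2\|v(t)-x^*\|_*^2 .
\]
We have $V(0)\le2(f(0)-f(x^*))\le\kappa$. With the exact direction $\bar Q\nabla f(y(t))$ in place of $w(t)$, steps 1 and 4 are one step of Nesterov's constant-momentum method. Such a step multiplies $V$ by at most $1-\alpha$ \cite[\S4.5]{accel}.

The actual direction is $w(t)=\bar Q\frac1n\sum_ig_i$, and $\|g_i-\nabla f_i(y(t))\|\le\sqrt p\,\pi_t$. Since $\bar Q\preceq I$, the error of $w(t)$ in $\|\cdot\|_*$ is at most $\sqrt p\,\pi_t=\alpha\vartheta^t/4$. By smoothness, $\sqrt{f-f(x^*)}$ is $2^{-1/2}$-Lipschitz for $\|\cdot\|_*$, a fact also used in \cite{dsd}. So $\sqrt{V(t+1)}$ is a $1$-Lipschitz function of $w(t)$, and
\[
\sqrt{V(t+1)}\le(1-\alpha/2)\sqrt{V(t)}+\alpha\vartheta^t/4 .
\]
Induction gives $\sqrt{V(t)}\le\sqrt\kappa\,\vartheta^t$. Hence $\|x(t)-x^*\|\le\sqrt{2\kappa}\,\vartheta^t$, and the output has error at most $\varepsilon$.

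The same bound gives $\|y(t)-x^*\|\le\sqrt{2\kappa}\,\vartheta^t/\alpha$. For $t\ge1$, the entries of $c_i$ are therefore at most $1+(L\|y(t)-y(t-1)\|+\pi_{t-1})/\pi_t=\Gamma^{O(1)}$ in modulus. For $t=0$ the same follows from $\|\nabla f_i(0)\|\le L$. So the entries of $c_i$ are words.

With a hub, step 3 takes $O(\Lambda)$ rounds. Without one, we deliver $\sum_ic_i$ to all agents. Each agent multiplies it by the part of $Q$ that it stores, and the $n$ resulting vectors are summed and delivered. By Lemma \ref{lem:arith}(a), this takes $\tO(1/(1-\sigma))$ rounds.

Finally, $t_{\max}=\tO(\beta\sqrt\lambda\,\ell)$. The quantity $\sqrt\lambda\,\ell$ equals $\sqrt\kappa\,\ell$ in mode (I) and $\ell$ in mode (III). In mode (II) it is at most $\ell+C\ell\sqrt{\kappa p/(nb\cT)}=\ell+C\cT$. Adding the cost from Lemma \ref{lem:prec} proves the theorem. Without a hub, we fall back to mode (I) whenever its bound is smaller. \hfill$\square$

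\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}
Throughout, $p$ is sufficiently large and $c_0$ is sufficiently small. Put
\[
d=4J^2,\qquad K=J^3,\qquad\gamma=1/(128C_0d^2).
\]
Then $k=dJ$, $2^{-J}\le m^{-100}$ and $q\ge1/2$. We call $U_1,\dots,U_k$ \emph{chain $A$} and $U_{k+1},\dots,U_{2k}$ \emph{chain $B$}. A \emph{$d$-frame} is a matrix with $d$ orthonormal columns.

\subsubsection*{Step 1: Disclosing a small subspace}
For the analysis, we enlarge the board to a \emph{history}, built from two kinds of operation.
\begin{enumerate}
\item[(i)] A player writes one of her messages.
\item[(ii)] We disclose $U_jX$ or $U_j^*X$. Here $X$ is a frame determined by the history, and orthogonal to the subspace on which $U_j$, respectively $U_j^*$, is already disclosed.
\end{enumerate}
Each operation reveals a function of the history and of one matrix. So the matrices stay conditionally independent given the history, and only the law of that one matrix changes.

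Let $\nu_j$ be the conditional law of $U_j$. Let $\eta_j$ be the uniform law on the unitary matrices that agree with the disclosed values of $U_j$. Define
\[
\Delta=\sum_j\KL(\nu_j\|\eta_j)\ge0 .
\]
Initially $\Delta=0$. A message raises $\Delta$, in conditional expectation, by its mutual information with $U_j$. This is at most its length in bits. By the chain rule, operation (ii) lowers $\Delta$, in conditional expectation, by the relative entropy of the disclosed frame with respect to its uniform law under $\eta_j$.

To \emph{query} a frame $X$ at $U_j$ means the following. We disclose $U_jX$, then $U_{j+1}U_jX$, and so on to the end of the chain. We then disclose $U_{j-1}^*X$, and so on back to the start of the chain. Between queries there is therefore a subspace $E_A$ such that each $U_j$ in chain $A$ is disclosed exactly on $U_{j-1}\cdots U_1E_A$. Let $G_j=(U_j\cdots U_1E_A)^\perp$, and let $Z_j:G_{j-1}\to G_j$ be the restriction of $U_j$. Under $\eta_j$, the map $Z_j$ is Haar. The same notation applies to chain $B$, with a subspace $E_B$.

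Call a chain \emph{regular} if, for each of its indices $j$ and each $d$-frame $X$ in a countable dense set of frames in $G_{j-1}$, the law of $Z_jX$ has relative entropy at most $\gamma m$ with respect to the uniform law. To keep all choices measurable, we obtain the dense set by projecting rational matrices onto $G_{j-1}$ and orthonormalizing. A \emph{repair} is a query of the first violating frame. It lowers $\Delta$ by at least $\gamma m$ in conditional expectation.

We split each round into two \emph{turns}. In the first, the players of chain $A$ write their messages, and chain $A$ is repaired until it is regular. The second turn does the same for chain $B$. After round $T$ we add one more turn for each chain. In it, no messages are written. Instead we query, at the start of the chain, the undisclosed direction (if any) of the corresponding component of $\hat x$, and then repair. There are $T'=2T+2$ turns.

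We \emph{abort}, and freeze the history, if a repair is needed after $N_0=\lfloor m/(10^4d)\rfloor$ repairs have been made. The number of operations is bounded and $\Delta\ge0$. Hence $\gamma m\,\E[\text{number of repairs}]\le c_0m^2/J^6$. Since $d^3=64J^6$,
\begin{equation}\label{eq:abort}
\PP(\text{abort})\le\frac{c_0m^2}{J^6\gamma mN_0}\le\frac1{20}.
\end{equation}
Let $E=E_A\oplus E_B$. If there is no abort, then both chains are regular between turns, $\dim E\le dN_0+2\le m/5000$ throughout, and $\hat x\in E$ at the end.

\subsubsection*{Step 2: A regular chain matches Haar moments}
Fix a history in which chain $A$ is regular and $N=\dim G_0\ge m/2$. Let $Z=Z_k\cdots Z_1$, written in orthonormal bases. Let $\varphi$ be a polynomial of degree at most $d$ in the entries of $Z$ and $\bar Z$, and suppose that the moduli of its coefficients sum to at most $m^{3d}$. We claim that
\begin{equation}\label{eq:design}
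|\E\varphi(Z)-\E_{\rm Haar}\varphi|\le m^{-d}.
\end{equation}

Let $g$ be a real polynomial of degree at most $d$ on the $d$-frames in $G_j$. Let $\bar g$ be its uniform mean, and put $a=\sup|g-\bar g|$. Any two unitary matrices satisfy $Y'=e^{iD}Y$ for a Hermitian $D$ with $\|D\|\le\frac\pi2\|Y'-Y\|$. The function $t\mapsto g(e^{itD}YX)-\bar g$ is bounded by $a$ on $\R$, and it is an exponential sum with frequencies of modulus at most $d\|D\|$. Bernstein's inequality for functions of exponential type bounds its derivative by $ad\|D\|$. So $Y\mapsto g(YX)$ is $2ad$-Lipschitz.

We now combine (F2) with the entropy inequality $t\E_\nu F\le\KL(\nu\|\eta)+\ln\E_\eta e^{tF}$, applied to the law of $Z_jX$. Optimizing over $t$ gives, for $X$ in the dense set,
\[
|\E g(Z_jX)-\bar g|\le4ad\sqrt{C_0\gamma m/N}\le a/2 .
\]
The function $X\mapsto\E g(Z_jX)$ is again a polynomial of degree at most $d$ with uniform mean $\bar g$. By continuity, the bound holds for all $X$.

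Apply this for $j=k,\dots,1$ and use independence. We obtain $|\E g(ZX)-\bar g|\le2^{-k}a$ for every such $g$ on the frames in $G_k$. A monomial of degree at most $d$ involves at most $d$ columns of $Z$ and has modulus at most $1$. Its expectation therefore differs from the Haar value by at most $4\cdot2^{-k}\le4m^{-100d}$. This proves \eqref{eq:design}.

\subsubsection*{Step 3: The residual and an energy identity}
Let $P$ be the orthogonal projector onto $E$, and put $P^\perp=I-P$ and $P'=MPM^*$. The history determines
\[
R=(I-qMP)^{-1},\qquad r=P^\perp Re,\qquad\Psi=\tr(R+R^*-I).
\]
We have $\|R\|\le1/(1-q)\le m$. Multiplying out gives
\begin{equation}\label{eq:poisson}
R+R^*-I=R^*(I-q^2P)R=R(I-q^2P')R^* .
\end{equation}
If $w\perp ME$, then $z=Rw$ is the orthogonal sum $w+qMPz$. Hence $\|P^\perp z\|^2=\|w\|^2-(1-q^2)\|Pz\|^2$. This and \eqref{eq:poisson} give
\begin{equation}\label{eq:norms}
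\|P^\perp R(I-P')\|\le1,\qquad\|R(I-P')\|_F^2\le\Psi .
\end{equation}

For $y\in E$ we have $R(I-qM)y=y$. So $P^\perp R$ vanishes on $(I-qM)E$. Writing $x=(I-qM)^{-1}e$, we deduce
\begin{equation}\label{eq:final}
\hat x\in E\quad\Longrightarrow\quad\|r\|=\|P^\perp R(I-qM)(x-\hat x)\|\le2m\|x-\hat x\| .
\end{equation}

Now let $E$ grow to $E_+$, with corresponding $P_+,R_+,r_+$. Since $e-r=(I-qM)PRe\in(I-qM)E_+$, we have $r_+=P_+^\perp R_+r$. Suppose that $r\ne0$. Put $u=r/\|r\|$, so that $Ru=u$, and put $\delta=(R_+-R)u$. The first identity in \eqref{eq:poisson} for $R_+$, evaluated at $u$, reads
\[
1+2\re\ip u\delta=(1-q^2)\|u+\delta\|^2+q^2\|r_+\|^2/\|r\|^2 .
\]
Rearranging gives
\begin{equation}\label{eq:energy}
\frac{\|r_+\|^2}{\|r\|^2}=1+2\re\ip u\delta-(q^{-2}-1)\|\delta\|^2 .
\end{equation}

\subsubsection*{Step 4: The effect of disclosing one whole chain}
Fix a history in which chain $A$ is regular and $\dim E\le m/5000$. Define $R^A$ like $R$, with $\CC^m\oplus E_B$ in place of $E$. We claim that, conditionally on the history,
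\begin{equation}\label{eq:mean}
\|\E R^A-R\|\le m^{-90}.
\end{equation}
We also claim that for each fixed unit vector $u\perp E$, with probability at least $1-m^{-90}$,
\begin{equation}\label{eq:size}
|\ip u{(R^A-R)u}|\le2K/\sqrt m,\qquad\|(R^A-R)u\|\le K\sqrt{\Psi/m}+1 .
\end{equation}
By symmetry, the same claims hold for chain $B$.

Let $\Pi$ and $\Pi'$ be the projectors onto $G_0\oplus0$ and $0\oplus G_k$. Then $\Pi\preceq P^\perp$, $\Pi'\preceq I-P'$ and $\Pi\Pi'=0$. We identify the map $Z$ of Step 2 with $M\Pi$, and put $S=q\Pi R\Pi'$. By \eqref{eq:norms}, $\|S\|\le1$. Since $S=q\Pi(R-I)\Pi'$, the rank of $S$ is at most $\dim E$.

The resolvent identity $R^A-R=qRZR^A$ gives $\Pi R^A=\Pi R+SZ\,\Pi R^A$. Iterating this $2J$ times yields
\begin{equation}\label{eq:expand}
R^A-R=qR\Pi'\,Y\,\Pi R+\mathcal E,\qquad Y=\sum_{j=0}^{2J-1}Z(SZ)^j,\qquad\|\mathcal E\|\le m^2\|SZS\|^J .
\end{equation}

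\emph{The remainder.} Let $\Pi_1$ and $\Pi_2$ project onto the ranges of $S^*$ and $S$. Then $\|SZS\|\le\zeta:=\|\Pi_1Z\Pi_2\|$. For Haar $Z$ and unit vectors $a,a'$, we have $\PP(|\ip a{Za'}|>\frac18)=(63/64)^{N-1}\le2e^{-m/128}$. The unit spheres of the two ranges have $\frac14$-nets of at most $9^{m/2500}$ points each. So under Haar measure, $\zeta\le\frac14$ except with probability $2e^{-m/200}$.

We have $\zeta^{2J}\le\tr\big((Z^*\Pi_1Z\Pi_2)^J\big)\le m\zeta^{2J}$. The trace is a polynomial of degree $2J$ with coefficient sum at most $m^{4J}$. By \eqref{eq:design}, the actual law satisfies
\[
\E\zeta^{2J}\le m\big(4^{-2J}+2e^{-m/200}\big)+m^{-d}\le m^{-200}.
\]
Hence $\E\|\mathcal E\|\le m^{-98}$.

\emph{The main term.} Fix vectors $a,a'$ of norm at most $1$, and put $\varphi(Z)=\ip a{Ya'}$. This polynomial has degree at most $2J$ and coefficient sum at most $2Jm^{4J}\le m^{5J}$. Its Haar mean is zero, because Haar measure is invariant under $Z\mapsto e^{it}Z$. By \eqref{eq:design}, $\|\E Y\|\le m^{-d}$. With \eqref{eq:expand}, this proves \eqref{eq:mean}.

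Since $\|S\|\le1$, the function $\varphi$ is $3J^2$-Lipschitz. By (F2), $\E_{\rm Haar}|\varphi|^{2J}\le(CJ^5/m)^J$. The polynomial $|\varphi|^{2J}$ has degree at most $d$ and coefficient sum at most $m^{10J^2}\le m^{3d}$. So \eqref{eq:design} and Markov's inequality give
\[
\PP\big(|\varphi(Z)|>K/\sqrt m\big)\le(C/J)^J+m^{J-d}\le m^{-100}.
\]
We apply this with $a'=\Pi Ru=\Pi u$ and at most $m+1$ choices of $a$. The first choice is $\Pi'R^*u$, which has norm at most $1$ by \eqref{eq:norms}. The others are the right singular vectors of $R\Pi'$ with nonzero singular values. The squares of these singular values sum to at most $\Psi$, again by \eqref{eq:norms}. Finally, $\|\mathcal E\|\le1/m$ except with probability $m^{-97}$. A union bound proves \eqref{eq:size}.

\subsubsection*{Step 5: Summing over the turns}
Let $\cF_t$ be the history after $t$ turns, with corresponding $R_t,r_t,\Psi_t$. Then $r_0=e$ and $\Psi_0=2m$. Suppose that there has been no abort by time $t$, and that turn $t+1$ belongs to chain $A$; the other case is symmetric. This turn does not change $E_B$, so $R^A$ is the same random matrix before and after it. Put $\tilde R=\E[R^A\mid\cF_{t+1}]$. Applying \eqref{eq:mean} at both ends of the turn gives
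\begin{equation}\label{eq:mart}
\|\E[\tilde R\mid\cF_t]-R_t\|\le m^{-90},\qquad\|\tilde R-R_{t+1}\|\le m^{-90}\ \text{ if the turn does not abort.}
\end{equation}

By \eqref{eq:poisson} for $R^A$, we have $\tr(\tilde R+\tilde R^*-I)\ge0$. Therefore
\[
\Psi_t\mathbf 1\{\text{no abort by time }t\}+8(T'-t)m^{-89}
\]
is a nonnegative supermartingale with initial value at most $2m+1$. By the maximal inequality,
\begin{equation}\label{eq:psi}
\PP(\Psi_t>100m\text{ at some time before an abort})\le1/20 .
\end{equation}

Call $t$ \emph{good} if there has been no abort by time $t$, $\Psi_t\le100m$, and $r_t\ne0$. For good $t<T'$, put
\[
u=r_t/\|r_t\|,\qquad\tilde\delta=(\tilde R-R_t)u=\E[(R^A-R_t)u\mid\cF_{t+1}],\qquad\xi_{t+1}=2\re\ip u{\tilde\delta}.
\]
For other $t$, put $\xi_{t+1}=0$. We always have $\|R^A-R_t\|\le2m$. So \eqref{eq:mart}, \eqref{eq:size} and Jensen's inequality give
\[
|\E[\xi_{t+1}\mid\cF_t]|\le2m^{-90},\qquad\E[\xi_{t+1}^2\mid\cF_t]\le17K^2/m .
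\]
Hence $\E|\sum_t\xi_t|\le K\sqrt{17T'/m}+2T'm^{-90}$. By Markov's inequality,
\begin{equation}\label{eq:sum}
\PP\Big(\sum_t\xi_t<-2-CK^2T'/m\Big)\le1/20 .
\end{equation}

At a good time, except with probability $m^{-80}$, the conditional probability given $\cF_{t+1}$ that \eqref{eq:size} fails is at most $m^{-10}$. In that case
\begin{equation}\label{eq:step}
|\xi_{t+1}|\le6K/\sqrt m,\qquad\|\tilde\delta\|\le11K .
\end{equation}
So, with probability at least $1-\frac3{20}-T'm^{-80}\ge\frac45$, none of the events in \eqref{eq:abort}, \eqref{eq:psi} and \eqref{eq:sum} occurs, and \eqref{eq:step} holds at every good time. Assume this from now on.

Note that $q^{-2}-1\le6(1-q)$ and $1/m\le1-q$. For good $t$, \eqref{eq:energy} and \eqref{eq:mart} therefore give
\[
\|r_{t+1}\|^2/\|r_t\|^2=1+\xi_{t+1}+\xi'_{t+1},\qquad|\xi'_{t+1}|\le1000K^2(1-q)\le1000c_0 .
\]
This ratio lies in $[\frac12,\frac32]$, so by induction every time is good. Using $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, we obtain
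\[
\ln\|r_{T'}\|^2\ge\sum_t\xi_t-CK^2(1-q)T'\ge-2-CJ^6(1-q)(T+1).
\]
At the end $\hat x\in E$, so \eqref{eq:final} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}
Put $T_1=T+\ell\ge T+1$. Since $\cT\le p$, the first claim is trivial for bounded $p$. So we let $p$ be large and use the parameters \eqref{eq:par}. The hypothesis on $n$ gives $n\ge4k$. Define
\[
g=\Big\lfloor\min\Big\{\frac n{4k},\ \frac{c_0m^2}{2kJ^6\,T_1bp}\Big\}\Big\rfloor .
\]
The second term in the minimum is at least $cp/(J^{15}T_1b)$. If $g=0$, then $T_1\ge cp/(J^{15}b)$ and the claim holds. So assume $g\ge1$, which also gives $T\le m^2$. Put $\theta=\max\{1/m,\ 2\sqrt{n/(\kappa g)}\}$. We will show that
\begin{equation}\label{eq:goal}
T_1\ge c\,\ell/(J^9\theta).
\end{equation}
If $k\theta>c_0/J^6$, this follows from $T_1\ge\ell$. Otherwise put $\rho=1-\theta$ and $q=\rho^k$, so that $1/m\le1-q\le k\theta\le c_0/J^6$.

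\subsubsection*{Step 1: The instance}
Identify $\R^{4km}$ with the space of vectors $u=(u_0,\dots,u_{2k-1})\in(\CC^m)^{2k}$, with block indices taken modulo $2k$. The other $p-4km$ coordinates enter every objective only through $\frac\mu2\|\cdot\|^2$, and we ignore them. Define a unitary map $\Theta$ by $(\Theta u)_j=U_ju_{j-1}$ for $j=1,\dots,2k$. Let $\bar e=(e_1,0,\dots,0)$ and
\[
a=\frac{\mu n\rho}{g\theta^2},\qquad h=\frac{\mu n}{g\theta}\,(\bar e-\rho\Theta^*\bar e).
\]
The vector $h$ depends only on $U_{2k}$. Choose $2k$ disjoint groups of $g$ agents. Each agent in group $j$ receives
\[
f_i(u)=\frac\mu2\|u\|^2+\frac a2\|u_j-U_ju_{j-1}\|^2-\mathbf 1\{j=2k\}\re\ip hu .
\]
The remaining agents, at least $n/2$ of them, are \emph{idle} and receive $\frac\mu2\|u\|^2$.

Since $4n/(\kappa g)\le\theta^2\le1$, we have $\kappa\ge4$, $a\le L/4$ and $\|h\|\le L/2$. The local Hessians thus lie between $\mu I$ and $(\mu+2a)I\preceq LI$. The global Hessian is
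\[
\mu I+\frac{ag}n(I-\Theta)^*(I-\Theta)=\frac\mu{\theta^2}(I-\rho\Theta)^*(I-\rho\Theta).
\]
Hence the minimizer is $u^*=\theta(I-\rho\Theta)^{-1}\bar e$, and $\|u^*\|\le1$. So Assumption \ref{as:f} holds. The blocks of $u^*$ satisfy
\[
u_k^*=qU_k\cdots U_1u_0^*,\qquad u_0^*=qU_{2k}\cdots U_{k+1}u_k^*+\theta e_1 .
\]
Equivalently, $(u_0^*,u_k^*)=\theta(I-qM)^{-1}e$.

\subsubsection*{Step 2: Simulation on the board}
Fix all random bits of the protocol. Let player $j$ write the messages of group $j$ on the board. By induction over the rounds, the board determines all messages and outputs of the idle agents, whatever the graph. So each message of player $j$ is a function of $U_j$ and of the earlier rounds of the board. At most $2kgTbp\le c_0m^2/J^6$ bits are written.

Let $\hat u$ be the output of an idle agent, and apply Lemma \ref{lem:key} to $\hat x=(\hat u_0,\hat u_k)/\theta$. With probability at least $4/5$,
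\[
\|\hat u-u^*\|\ge(6m^2)^{-1}\exp(-CJ^9\theta T_1).
\]
This remains true after averaging over the random bits. The error is also at most $\varepsilon$ with probability at least $2/3$, so the two events intersect. Hence $\ell\le\ln(6m^2)+CJ^9\theta T_1$. Since $\ln(6m^2)\le2\ln p\le\ell/2$, we obtain \eqref{eq:goal}.

\subsubsection*{Step 3: The three regimes}
We have $g\ge c\min\{n/J^3,\ p/(J^{15}T_1b)\}$. So \eqref{eq:goal} implies at least one of
\[
T_1\ge\frac{cp}{J^{12}},\qquad T_1\ge\frac{c\sqrt\kappa\,\ell}{J^{21/2}},\qquad T_1^3\ge\frac{c\,\kappa p\,\ell^2}{J^{33}nb}.
\]
Each of these gives $T_1\ge c\cT/J^{15}$, which is the first claim.

The second claim is the volume argument of \cite{tl}. Draw $x^*$ uniformly from the ball of radius $1/n$. Give agent $1$ the objective $\frac\mu2\|x\|^2-n\mu\ip{x^*}x$, and make all other agents idle. For fixed random bits, the output of agent $2$ takes at most $2^{Tbp}$ values. Therefore $\frac23\le2^{Tbp}(n\varepsilon)^p$. If $\varepsilon\le n^{-4}$, this gives $Tb\ge\frac34\ell-\frac1p\ln\frac32\ge\ell/2$. \hfill$\square$

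\end{document}
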